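# COMBINING FORECASTING PROCEDURES: A SHORT PROOF OF THE RISK BOUND FOR AFTER

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Yang (2004), the risk bound for the forecast combining method AFTER under normal errors. The proof uses the inequality $\log z\le z-1$, the identity $(1-x+x^2/2)(1+x+x^2/2)=1+x^4/4$, and the symmetry and first two moments of the normal distribution. It needs no distance between densities and no auxiliary lemma.

The assumptions and the combining weights are unchanged, and the constant improves from $2+9\tau/2$ to $1+\tau$. In particular, the factor of 2 in the asymptotic form of the bound disappears. The same argument covers estimated variances, non-Gaussian errors, and density forecasts.

## 1. INTRODUCTION

A forecaster with several procedures at hand rarely knows which one is best. Since Bates and Granger (1969), a common response has been to take a weighted average. Yang (2004) proposed choosing the weights by the algorithm AFTER (aggregated forecast through exponential reweighting). His Theorem 1 states that the combined forecast matches the risk of the best candidate up to a constant factor and a penalty of order $1/n$. This is the central result of that paper: its Theorems 2–4 are variants, and its upper bounds for linear and sparse combining are deduced from it. For later developments of the method, see Cheng, Wang, and Yang (2015).

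Our purpose is to prove the theorem more simply, with no loss of strength.

### 1.1. Setup and Notation

Real random variables $Y_1,Y_2,\ldots$ are observed in turn, and outside information $X_i$ arrives just before $Y_i$. A quantity is *predictable* at time $i$ if it is a measurable function of $X_1,Y_1,\ldots,X_{i-1},Y_{i-1},X_i$, and $E_i$ denotes conditional expectation given these variables. Let $m_i$ and $v_i\in(0,\infty)$ be the conditional mean and variance of $Y_i$.

There are finitely or countably many procedures. Procedure $j$ issues predictable forecasts $\hat y_{j,i}$ and has prior weight $\pi_j>0$, with $\sum_j\pi_j=1$. Given predictable weights $W_{j,i}\ge0$ that sum to one over $j$, the combined forecast is $\hat y_i^*=\sum_jW_{j,i}\hat y_{j,i}$. The risks to be compared are

$$R_n^*=\frac1n\sum_{i=1}^nE\left(\frac{(m_i-\hat y_i^*)^2}{v_i}\right),\qquad R_{j,n}=\frac1n\sum_{i=1}^nE\left(\frac{(m_i-\hat y_{j,i})^2}{v_i}\right).$$

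### 1.2. Some Earlier Approaches

Yang's proof has four steps.

1. A mixture of joint densities is factored into predictive densities, which bounds their cumulative Kullback–Leibler divergence from the truth.
2. Each divergence is bounded below by a squared Hellinger distance.
3. A separate lemma bounds the Hellinger distance below in terms of means and variances. It uses the Cauchy–Schwarz inequality and the variance of the average of the two densities.
4. The variance and the bias of the predictive mixture are bounded and inserted into the lemma.

This route is still in use; see He, Yang, Hu, Gao, and Yang (2026, Proposition B.3). We know of no shorter published proof of the theorem.

General inequalities could replace steps 2 and 3. One is the sharp bound of Nishiyama and Sason (2020) on the divergence given means and variances, which is itself harder to prove than the theorem. Another is the transportation inequality of Bobkov and Götze (1999), combined with the lemma of Hoeffding (1963); see Jeon, Zhu, and Van Roy (2022, Sec. 2.6) for a sub-Gaussian comparison of this kind between divergence and squared error. That route can also reach the constant $1+\tau$. However, it requires an estimate of the moment generating function of the mixture, so it does not cover the heavy-tailed errors that Yang goes on to treat.

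A different line of work obtains leading constant one for exponential weights with a sufficiently large temperature (Juditsky, Rigollet, and Tsybakov, 2008; Høgsgaard, Rebeschini, and Wegel, 2026). These results do not give Yang's theorem, in which the temperature is fixed at $2v_i$.

### 1.3. The Present Approach

We keep step 1, which is classical (Barron, 1987; Vovk, 1990), in its plainest form: a weight cannot exceed one. Steps 2–4 are replaced by one calculation. What has to be bounded is $E_i\log L_i$, where $L_i$ is the normalizing constant in the update of the weights. We multiply $L_i$ by the quadratic $1-x+x^2/2$, evaluated at a multiple of the error. By symmetry this can only increase the expected logarithm. The inequality $\log z\le z-1$ then leaves the expectation of a quadratic, which is known exactly.

The ingredients have a history. Multiplying by a test function inside the logarithm is the idea behind the variational formula of Donsker and Varadhan (1975). The quadratic, and the property of it that we use, come from the work of Catoni (2012, eq. (2.1)) on estimating a mean.

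Our calculation also has a close relative. Write $D$ for the Kullback–Leibler divergence. The calculation amounts to

$$D(p\|g)\ge\frac{\left(\int xg(x)\,dx\right)^2}{2\int x^2g(x)\,dx}$$

for $p$ symmetric about zero, and Cerf and Gorny (2014) prove the same lower bound for the reversed divergence $D(g\|p)$. Our contribution is to put these ingredients together into a direct proof of the risk bound. None of the cited results is assumed.

Section 2 states the results and Section 3 concludes. Complete proofs are in the Appendix.

## 2. RISK BOUNDS FOR THE COMBINED FORECAST

### 2.1. Combining under Normal Errors with Known Variances

The AFTER weights are $W_{j,1}=\pi_j$ and

$$W_{j,i+1}=\frac{W_{j,i}\exp\left(-(Y_i-\hat y_{j,i})^2/(2v_i)\right)}{\sum_kW_{k,i}\exp\left(-(Y_i-\hat y_{k,i})^2/(2v_i)\right)}.\tag{1}$$

The following is Condition 0 of Yang (2004).

**Condition A.** For some constant $\tau>0$, we have $(\hat y_{j,i}-m_i)^2\le\tau v_i$ almost surely for all $i$ and $j$.

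**THEOREM 1.** *Let the conditional distribution of each $Y_i$ be normal, and let Condition A hold. With the weights (1), for every $n\ge1$,*

$$R_n^*\le(1+\tau)\inf_j\left(\frac{2\log(1/\pi_j)}{n}+R_{j,n}\right).$$

**Remarks.**

1. Yang's Theorem 1 is this statement with $2+9\tau/2$ in place of $1+\tau$.
2. The constant cannot be improved by more than a factor of 7. Suppose the bound always holds with a constant $K=K(\tau)$. A single procedure with positive risk shows that $K\ge1$. Now take $n=1$ and two procedures of equal prior weight that forecast $m_1$ and $m_1+\sqrt{\tau v_1}$. Then $\tau/4\le2K\log2$, so $K>\tau/6$. Hence $7K>1+\tau$.

When the candidates become accurate over time, Yang obtains the following limit with 2 in place of 1. He traces the extra factor to the Hellinger distance.

**COROLLARY 1.** *In Theorem 1, let the number of procedures be finite. Suppose that $\max_j|\hat y_{j,i}-m_i|\le c_i\sqrt{v_i}$ almost surely for constants $c_i\to0$, and that $n\min_jR_{j,n}\to\infty$. Then*

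$$\limsup_{n\to\infty}\frac{R_n^*}{\min_jR_{j,n}}\le1.$$

### 2.2. Combining under General Errors

Now let $Y_i$ have conditional density $p_i$. Suppose procedure $j$ supplies a predictable density $\hat p_{j,i}$ with mean $\hat y_{j,i}$ and variance $\hat v_{j,i}$. The weights become $W_{j,1}=\pi_j$ and

$$W_{j,i+1}=\frac{W_{j,i}\,\hat p_{j,i}(Y_i)}{\sum_kW_{k,i}\,\hat p_{k,i}(Y_i)}.\tag{2}$$

If the denominator vanishes, the weights are left unchanged. Put $\kappa=0$ if every $p_i$ is almost surely symmetric about $m_i$, and $\kappa=1$ otherwise.

**Condition B.** For some constant $\xi_2\ge1$, we have $\hat v_{j,i}\le\xi_2v_i$ almost surely for all $i$ and $j$.

**THEOREM 2.** *Let Conditions A and B hold. With the weights (2), for every $n\ge1$,*

$$R_n^*\le2(\kappa+\xi_2+\tau)\inf_j\left(\frac{\log(1/\pi_j)}{n}+\frac1n\sum_{i=1}^nED(p_i\|\hat p_{j,i})\right).$$

This contains the first part of Yang's Theorem 4, where the constant is $2(1+\xi_2)+9\tau$.

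His Theorems 2 and 3 concern location-scale families. Let $h$ be a density with mean 0 and variance 1, and write $h_{a,s}(y)=h((y-a)/s)/s$.

**COROLLARY 2.** *In Theorem 2, let $p_i=h_{m_i,\sqrt{v_i}}$ and $\hat p_{j,i}=h_{\hat y_{j,i},\sqrt{\hat v_{j,i}}}$. Suppose also that $\hat v_{j,i}\ge\xi_1v_i$ almost surely for all $i$ and $j$, where $0<\xi_1\le1$.*

1. *If $h$ is the standard normal density, then*

$$R_n^*\le(\xi_2+\tau)\inf_j\left(\frac{2\log(1/\pi_j)}{n}+\frac{R_{j,n}}{\xi_1}+\frac Cn\sum_{i=1}^nE\frac{(\hat v_{j,i}-v_i)^2}{v_i^2}\right),$$

*where $C=(1/\xi_2-1+\log\xi_2)/\{\xi_1^2(1/\xi_2-1)^2\}$, read as $1/(2\xi_1^2)$ when $\xi_2=1$.*

2. *If $D(h\|h_{a,s})\le B(a^2+(1-s)^2)$ whenever $a^2\le\tau$ and $\sqrt{\xi_1}\le s\le\sqrt{\xi_2}$, then*

$$R_n^*\le2(\kappa+\xi_2+\tau)\inf_j\left(\frac{\log(1/\pi_j)}{n}+BR_{j,n}+\frac Bn\sum_{i=1}^nE\frac{(\sqrt{\hat v_{j,i}}-\sqrt{v_i})^2}{v_i}\right).$$

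The leading constants in Yang's Theorems 2 and 3 are $1+\xi_2+9\tau/2$ and $2(1+\xi_2)+9\tau$, respectively.

## 3. CONCLUDING REMARKS

The risk bound for AFTER rests on two facts. A weight is at most one, and each error of the combined forecast lowers the expected logarithm of the normalizing constant by a multiple of the squared error. One quadratic proves the second fact directly, which both shortens the argument and improves the constant.

Yang's upper bounds for linear and sparse combining use his Theorem 1 only through its statement, so the present version can be substituted there. We have not revisited those discretization arguments, his lower bound, the second part of his Theorem 4, or his Theorem 5, which concerns different weights.

## APPENDIX: PROOFS OF THE RESULTS

**Proof of Theorem 1.** Standardize by setting

$$\varepsilon_i=\frac{Y_i-m_i}{\sqrt{v_i}},\qquad d_{j,i}=\frac{\hat y_{j,i}-m_i}{\sqrt{v_i}},\qquad \bar d_i=\frac{\hat y_i^*-m_i}{\sqrt{v_i}}=\sum_kW_{k,i}d_{k,i},$$

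and let $r_{j,i}=\exp(d_{j,i}\varepsilon_i-d_{j,i}^2/2)$. After the common factor $e^{-\varepsilon_i^2/2}$ is canceled, (1) reads

$$W_{j,i+1}=\frac{W_{j,i}\,r_{j,i}}{L_i},\qquad L_i=\sum_kW_{k,i}r_{k,i}.\tag{A.1}$$

By Condition A, $|\log L_i|\le\sqrt\tau|\varepsilon_i|+\tau/2$, so $\log L_i$ is integrable. A weight is at most one, and therefore, for each $j$,

$$0\ge E\log W_{j,n+1}=\log\pi_j-\frac12\sum_{i=1}^nEd_{j,i}^2-\sum_{i=1}^nE\log L_i.\tag{A.2}$$

Let $u(x)=1-x+x^2/2\ge1/2$, and let $t$ be bounded and predictable at time $i$. Because $u(x)u(-x)=1+x^4/4\ge1$ and $\varepsilon_i$ is conditionally symmetric,

$$E_i\log u(t\varepsilon_i)=\tfrac12E_i\log\{u(t\varepsilon_i)u(-t\varepsilon_i)\}\ge0.\tag{A.3}$$

Because $r_{k,i}$ is the ratio of the $N(d_{k,i},1)$ and $N(0,1)$ densities at $\varepsilon_i$,

$$E_i\{r_{k,i}u(t\varepsilon_i)\}=1-td_{k,i}+\frac{t^2}{2}(1+d_{k,i}^2).$$

Average this identity over $k$ with the weights $W_{k,i}$. Then (A.3), $\log z\le z-1$, and $d_{k,i}^2\le\tau$ give, in that order,

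$$E_i\log L_i\le E_i\log\{L_iu(t\varepsilon_i)\}\le E_i\{L_iu(t\varepsilon_i)\}-1\le-t\bar d_i+\frac{t^2}{2}(1+\tau).\tag{A.4}$$

For $t=\bar d_i/(1+\tau)$, the right side equals $-\bar d_i^{\,2}/(2(1+\tau))$. Substitution in (A.2) yields

$$\sum_{i=1}^n\frac{E\bar d_i^{\,2}}{1+\tau}\le2\log(1/\pi_j)+\sum_{i=1}^nEd_{j,i}^2.\tag{A.5}$$

Multiply by $(1+\tau)/n$ and take the infimum over $j$. ■

**Proof of Corollary 1.** At time $i$, (A.4) holds with $c_i^2$ in place of $\tau$. Hence (A.5) holds with denominators $1+c_i^2$. Also $\bar d_i^{\,2}\le c_i^2$. For each fixed $l$ it follows that

$$nR_n^*\le\sum_{i<l}c_i^2+\Big(1+\sup_{i\ge l}c_i^2\Big)\Big(2\max_j\log(1/\pi_j)+n\min_jR_{j,n}\Big).$$

Divide by $n\min_jR_{j,n}$, let $n\to\infty$, and then let $l\to\infty$. ■

**Proof of Theorem 2.** Keep the preceding notation, except that now $r_{k,i}=\hat p_{k,i}(Y_i)/p_i(Y_i)$. It suffices to consider $j$ with $\sum_{i\le n}ED(p_i\|\hat p_{j,i})<\infty$.

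Both $r_{j,i}$ and $L_i$ have mean at most one, so their logarithms have integrable positive parts. For $i\le n$ we have $E\log r_{j,i}=-ED(p_i\|\hat p_{j,i})>-\infty$, so $r_{j,i}>0$ almost surely. By induction, $W_{j,i}$ and $L_i$ are positive and (A.1) holds almost surely. The inequality $W_{j,n+1}\le1$ gives $\sum_{i\le n}\log L_i\ge\log\pi_j+\sum_{i\le n}\log r_{j,i}$. Thus each $\log L_i$ is integrable, and

$$-\sum_{i=1}^nE\log L_i\le\log(1/\pi_j)+\sum_{i=1}^nED(p_i\|\hat p_{j,i}).\tag{A.6}$$

Next, $-E_i\log u(t\varepsilon_i)\le\kappa t^2/2$. For $\kappa=0$ this is (A.3). For $\kappa=1$ it follows from $E_i\varepsilon_i=0$, $E_i\varepsilon_i^2=1$, and

$$-\log u(x)\le\log u(-x)\le x+x^2/2.$$

Since $u$ is positive,

$$E_i\{r_{k,i}u(t\varepsilon_i)\}\le\int u\left(\frac{t(y-m_i)}{\sqrt{v_i}}\right)\hat p_{k,i}(y)\,dy=1-td_{k,i}+\frac{t^2}{2}\left(\frac{\hat v_{k,i}}{v_i}+d_{k,i}^2\right).$$

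As in (A.4), Conditions A and B now give

$$E_i\log L_i\le\frac{\kappa t^2}{2}+E_i\{L_iu(t\varepsilon_i)\}-1\le-t\bar d_i+\frac{t^2}{2}(\kappa+\xi_2+\tau).$$

Take $t=\bar d_i/(\kappa+\xi_2+\tau)$ and substitute in (A.6). ■

**Proof of Corollary 2.** In each case we bound the divergence and apply Theorem 2.

For part 1, $\kappa=0$. With $x=v_i/\hat v_{j,i}\in[1/\xi_2,1/\xi_1]$, the divergence between the two normal densities satisfies

$$2D(p_i\|\hat p_{j,i})=xd_{j,i}^2+x-1-\log x.$$

By Taylor's formula, $x-1-\log x=c(x)(x-1)^2$, where

$$c(x)=\int_0^1\frac{1-w}{(1-w+wx)^2}\,dw$$

is decreasing in $x$ and $c(1)=1/2$. Moreover, $(x-1)^2=x^2(\hat v_{j,i}-v_i)^2/v_i^2$. Therefore

$$2D(p_i\|\hat p_{j,i})\le\frac{d_{j,i}^2}{\xi_1}+\frac{c(1/\xi_2)}{\xi_1^2}\cdot\frac{(\hat v_{j,i}-v_i)^2}{v_i^2},$$

and $c(1/\xi_2)/\xi_1^2=C$.

For part 2, a linear change of variable gives $D(p_i\|\hat p_{j,i})=D(h\|h_{a,s})$ with $a=d_{j,i}$ and $s=\sqrt{\hat v_{j,i}/v_i}$. These values lie in the range where the assumed bound on $D(h\|h_{a,s})$ applies. ■
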